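# Identifying Materials from a Single Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that sees a material only through an unknown calibration must separate the two before it can measure either. In the model of Zhang and Xu, a positive definite material $S$ and a calibration $N$ produce the responses $SN$ and $SB_iN$, and the separation uses two noncommuting probes. We ask *what the second probe buys*. For materials of condition number at most $\kappa$, it buys a factor of order $\sqrt\kappa$ in stability, in every dimension $n\ge3$. We construct a single explicit probe with gap $c/\sqrt\kappa$, and show that any $d$ commuting probes have gap at most $\sqrt{2d/\kappa}$. One probe therefore attains the minimax readout rate in dimension, accuracy, and confidence. There is also a single probe that is stable at all condition numbers, uniformly in $n$. The main tool is a dimension-free inequality that bounds $\operatorname{tr}H^2$ using one commutator $[H,B]$, without assuming that $H$ is symmetric. It extends the theorems of von Neumann, Herrero–Szarek, and Mulcahy–Sinclair from self-adjoint test matrices to matrices similar to them.

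## 1. Introduction

Calibration-free recovery assumes enough interventions to leave a scalar commutant. Zhang and Xu (2026, §3.2) obtain this from two noncommuting probes and state that both are required. Their sample-complexity theorem rests on a *probe gap* that is zero for every single probe, because one matrix always has a commutant of dimension at least $n$. That gap, however, tests all trace-free directions. Most of them cannot be produced by changing a positive definite material.

We define the *material gap* by testing only the directions that can. They are the trace-free matrices that become symmetric after a similarity of condition number at most $\sqrt\kappa$. The question is whether one matrix can fail to commute with all of them by a margin independent of dimension, and how large that margin can be.

This work makes five contributions. (i) We characterize the single probes that identify every material. (ii) We prove a one-matrix trace inequality and deduce that the best material gap is $\Theta(\kappa^{-1/2})$, against $\Theta(1)$ for a noncommuting pair. (iii) We show that a dimension-free gap is possible without knowing $\kappa$. (iv) We find the minimax error under imperfectly applied probes, and recover the minimax readout rate from one probe. (v) We obtain contractions of every size that are far from commuting with any nontrivial idempotent of bounded norm.

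## 2. Related work and distinction

Von Neumann (1942) found large contractions that commute poorly with self-adjoint trace-free contractions. Herrero and Szarek (1986) found contractions at a fixed operator-norm distance from every matrix that commutes with a nontrivial orthogonal projection. Shen and Shi (2019) prove a counterpart in non-$\Gamma$ $\mathrm{II}_1$ factors.

The closest result is Theorem 1.1 of Mulcahy and Sinclair (2022). In infinitely many dimensions, they build from quantum expanders a contraction $B$ with $\|[H,B]\|_F\ge c\|H\|_F$ for all self-adjoint trace-free $H$. Placing an expander inside one block matrix is an idea we take from them. Tran (2026) uses expanders to control the joint commutant of a pair.

In the single-matrix results above, self-adjointness supplies a second equation: a self-adjoint matrix that nearly commutes with $B$ also nearly commutes with $B^*$. Our test matrices supply no such equation. To our knowledge, no dimension-free bound was known for similarities of arbitrary bounded condition number.

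The algebraic evidence points the other way. The pair $(I,B)$ represents the tame Kronecker quiver. Representations of tame quivers split into bounded pieces after a small fraction of the dimension is discarded (Elek, 2017; Eckert, 2018), and uniform expander representations require a wild quiver (Reineke, 2024). Our expansion is metric: such splittings exist, but they are ill-conditioned.

Two classical ideas guide the construction. One is the encoding of operators by systems of subspaces (Gelfand and Ponomarev, 1972). The other is that similarity of one matrix modulo $p^2$ already contains the classification of matrix pairs (Nagornyi, 1978). Our weak coupling plays the role of $p$.

## 3. Problem and identifiability

Matrices are real and $n\times n$ unless stated otherwise. We write $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants. A *probe* is a matrix with $\|B\|\le1$. The responses are
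$$C_0=SN,\qquad C_i=SB_iN\quad(1\le i\le d),$$
where $N$ is unknown and invertible, and $S$ lies in
$$\mathcal S_\kappa=\{S\succ0:\ \det S=1,\ \operatorname{cond}(S)\le\kappa\}.$$
Error is measured by $d_{\rm AI}(S,S')=\|\log(S'^{-1/2}SS'^{-1/2})\|_F$.

The admissible directions are
$$\mathcal T_\kappa=\{H:\ \operatorname{tr}H=0,\ SH\text{ is symmetric for some }S\in\mathcal S_\kappa\}.$$
For such $H$ and $S$, the matrix $S^{1/2}HS^{-1/2}$ is symmetric, with Frobenius norm $|H|:=(\operatorname{tr}H^2)^{1/2}$. Hence
$$d_{\rm AI}(S,Se^{H})=|H|,\qquad |H|\le\|H\|_F\le\sqrt\kappa\,|H|.\tag{1}$$

The material gap is the gap of Zhang and Xu, restricted to these directions and normalized by their length:
$$\zeta_\kappa(B_1,\dots,B_d)^2=\inf_{\substack{H\in\mathcal T_\kappa\\|H|=1}}\ \min_V\Big\{\|V\|_F^2+\sum_i\|[H,B_i]+B_iV\|_F^2\Big\}.$$
Taking $V=0$ in one direction and using Cauchy–Schwarz in the other gives
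$$\frac1{d+1}\sum_i\|[H,B_i]\|_F^2\ \le\ \min_V\{\cdots\}\ \le\ \sum_i\|[H,B_i]\|_F^2.\tag{2}$$
If invertible probes are required, replace $B$ by $(2I+B)/3$. This changes only constants below.

**Theorem 1 (Exact identification).** *The responses $(SN,SBN)$ determine every $S\succ0$ of determinant one if and only if $B$ commutes with no real idempotent other than $0$ and $I$.*

A Jordan block qualifies, but its gap decays with $n$ (Section 5). The next inequality removes the dependence on dimension.

**Theorem 2 (One-matrix trace inequality).** *For every $n\ge2$ and $\theta\in(0,1]$ there is an explicit nilpotent probe $B$ such that every trace-free $H$ satisfies*
$$|\operatorname{tr}H^2|^{1/2}\le C\big(\theta^{-1}\|[H,B]\|_F+\theta\|H\|_F\big).\tag{3}$$

**Theorem 3 (Optimal gap).** *Let $n\ge3$ and $\kappa\ge1$.*

*(a) Some single probe has $\zeta_\kappa(B)\ge c\,\kappa^{-1/2}$.*

*(b) Any $d$ commuting probes have $\zeta_\kappa(B_1,\dots,B_d)\le\sqrt{2d/\kappa}$.*

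*(c) Some pair $(B,B^{\mathsf T})$, independent of $\kappa$, has $\zeta_\kappa\ge c$.*

Part (c) is the familiar expander phenomenon and is included for comparison. The probe in (a) is tuned to $\kappa$. Tuning is not needed for a dimension-free gap.

**Theorem 4 (One probe for all condition numbers).** *There are a function $g:[1,\infty)\to(0,\infty)$ and probes $B^{[n]}\in\mathbb R^{n\times n}$ such that $\zeta_\kappa(B^{[n]})\ge g(\kappa)$ for all $n\ge2$ and all $\kappa\ge1$.*

The factor $\sqrt\kappa$ has an operational meaning. Suppose the probes actually applied are $B_i+\Xi_i$, with unknown errors $\|\Xi_i\|_F\le\eta$. Let $\mathcal R$ be the smallest worst-case $d_{\rm AI}$ error of any estimator, over $S\in\mathcal S_\kappa$, $N$, and the $\Xi_i$.

**Theorem 5 (Minimax error under imperfect probes).** *Let $n\ge3$, $\kappa\ge2$, and $0<\eta\le c/\kappa$. One probe achieves $\mathcal R\le C\sqrt\kappa\,\eta$. Every commuting family, of any size, has $\mathcal R\ge\sqrt\kappa\,\eta/12$. A noncommuting pair achieves $\mathcal R\le C\eta$.*

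In the readout model of Zhang and Xu, the probes are exact and $s_{\min}(N)\ge\alpha_0$. Each readout returns one response with iid $\mathcal N(0,\sigma^2)$ entry noise.

**Theorem 6 (One-probe sample complexity).** *Let $0<\epsilon\le1$ and $0<\delta<1$. With one probe $B$ of positive gap, constrained least squares achieves $d_{\rm AI}(\widehat S,S)\le\epsilon$ with probability at least $1-\delta$ from at most*
$$2+\frac{128\,\sigma^2\kappa^2}{\alpha_0^2\,\zeta_\kappa(B)^2\,\epsilon^2}\Big(n^2+\log\frac1\delta\Big)$$
*readouts. For the probe of Theorem 3(a), this is at most $2+C\sigma^2\kappa^3\alpha_0^{-2}\epsilon^{-2}(n^2+\log(1/\delta))$.*

Theorem 3 of Zhang and Xu shows that $c\sigma^2\alpha_0^{-2}\epsilon^{-2}(n^2+\log(1/\delta))$ readouts are necessary when $\delta\le1/4$ and $\epsilon\le c\min\{1,\log\kappa\}$. Their proof fixes $N=\alpha_0I$. In that case a readout through any contraction can be simulated from a readout of $C_0$, so the bound holds for any number of probes. For each fixed $\kappa>1$, one probe therefore attains the minimax rate.

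Their carrier guarantee also survives. Its proof applies the probe gap only to the trace-free part of $S'^{-1}S$, which lies in $\mathcal T_\kappa$. By (1), it holds with one probe and their constant $\zeta_0$ set to $\zeta_\kappa(B)/\sqrt\kappa$.

### 3.1 Why the second probe is not necessary

Two materials are confusable when their ratio $S'^{-1}S$ commutes with the probe. This ratio is diagonalizable, so nilpotent elements of the commutant cause no ambiguity. The norm $\|H\|_F$ counts those elements, whereas $\operatorname{tr}H^2$ does not. Inequality (3) says that a near-commuting trace-free matrix may be large, but its trace form is small. For an admissible direction the trace form is the squared length.

### 3.2 Oblique commutants

The same inequality gives a statement about matrices alone.

**Corollary 7.** *For every $n\ge2$ and $K\ge1$ there is a real contraction $B$ with the following properties.*

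*(a) If $X$ is Hermitian and trace-free, and $T$ is complex with $\operatorname{cond}(T)\le K$, then $\|[T^{-1}XT,B]\|_F\ge cK^{-1}\|X\|_F$.*

*(b) Every complex idempotent $Q\ne0,I$ with $\|Q\|\le K$ has $\|[Q,B]\|\ge c/K$. Hence $B$ is at operator-norm distance at least $c/(2K^2)$ from every matrix that commutes with such a $Q$.*

For $n\ge3$, Theorem 3(b) shows that no real contraction improves the order $K^{-1}$ in (a). At $K=1$, part (a) gives the Mulcahy–Sinclair theorem explicitly and in every dimension, as their Problem 5.1 requests. Part (b) at $K=1$ gives the Herrero–Szarek theorem.

## 4. Probe construction procedure

In the first stage (the expander), fix an odd $m$. Gross and Eisert (2008, §1.2 and Observation 1) give explicit unitaries $U_1,\dots,U_4$ on $\mathbb C^m$ such that every trace-free $Z$ satisfies
$$\Big\|\frac18\sum_{i=1}^4\big(U_iZU_i^*+U_i^*ZU_i\big)\Big\|_F\le\frac{5\sqrt2}{8}\,\|Z\|_F.\tag{4}$$
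Regard them as orthogonal matrices $O_1,\dots,O_4$ on $\mathbb R^{2m}$. Let $O_5$ be multiplication by $\sqrt{-1}$, and let $O_6$ be complex conjugation.

In the second stage (the subspace system), put
$$E_0=\mathbb R^{2m}\oplus\mathbb R^{2m},\qquad E_1=\mathbb R,\qquad E_2=\dots=E_{10}=\mathbb R^{2m}.$$
Define maps $\pi_j:E_0\to E_j$ by taking $\pi_1$ to be a coordinate functional and
$$\pi_2=(I\ \ 0),\quad\pi_3=(0\ \ I),\quad\pi_4=\tfrac1{\sqrt2}(I\ \ I),\quad\pi_{4+i}=\tfrac1{\sqrt2}(O_i\ \ I)\quad(1\le i\le6).$$
Each satisfies $\pi_j\pi_j^{\mathsf T}=I$. Stack them into $\pi:E_0\to E:=E_1\oplus\dots\oplus E_{10}$, so that $\|\pi\|\le\sqrt{10}$.

In the third stage (the arms), take integers $u\ge1$ and $L\ge2^{21}u$. Set
$$\sigma_i=2^iu\quad(0\le i\le20),\qquad\sigma_{21}=L,\qquad w=\sigma_{11}.$$
The set $\Sigma=\{\sigma_0,\dots,\sigma_{21}\}$ is a *Sidon set*: its positive differences are all distinct. Arm $j$ consists of one copy of $E_j$ at each integer level in
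$$\mathcal I_0=(\sigma_0,w],\qquad\mathcal I_j=(\sigma_j,\sigma_{22-j}]\quad(1\le j\le10).$$
Thus the arms start in the order $0,1,\dots,10$. Arm $0$ ends first, and the others end in the order $10,9,\dots,1$.

Let $M_t$ be the orthogonal sum of the $E_j$ present at level $t$. Define $A_t:M_t\to M_{t+1}$ to be the identity on arms present at both levels and zero on arms that end at $t$. The one exception is the junction
$$A_w=(\theta\pi\ \ I):E_0\oplus E\to E.$$
Let $A=A(\theta)$ be the resulting operator on $\bigoplus_tM_t$. Then $A^L=0$ and $\|A\|\le\sqrt{11}$. For $t\notin\Sigma$ we have $M_{t+1}=M_t$ and $A_t=I$.

In the final stage (the dimension), note that the arms other than arm $1$ have total dimension $aum$, for an absolute integer $a$. Given $b\ge2^{21}u$ and $n\ge au+b$, take the largest odd $m$ with $aum\le n-b$. Choose $L$ so that arm $1$ has length $n-aum$. The total dimension is then $n$, and
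$$2^{21}u\le L\le b+2au+2u.\tag{5}$$

For Theorem 2, use $u=1$, $b=2^{21}$, and $B=A/4$. In the finitely many dimensions $n<a+2^{21}$, let $B$ be a nilpotent Jordan block.

## 5. Exact test cases

The following cases are exact calculations. We report no numerical experiments.

| Probe | Result | Reason |
|---|---|---|
| Simple spectrum, $n\ge3$ | Does not identify every material | It has a nontrivial real spectral idempotent; apply Theorem 1. |
| Jordan block $J$ | Identifies every material, but $\zeta_\kappa\le\sqrt{12}/n$ | The centered matrix $H=\operatorname{diag}(1,\dots,n)-\frac{n+1}2I$ has $[H,J]=\pm J$. |
| $A(0)/4$ | Gap zero | The orthogonal projection onto arm $0$ commutes with it. |
| Right-angle rotation, $n=2$ | $\zeta_\kappa\ge\sqrt2$ for all $\kappa$ | If $H_s$ is the symmetric part of $H$, then $[H,B]=2H_sB$ and $\operatorname{tr}H^2\le\operatorname{tr}H_s^2$. |

The last row shows that Theorem 3(b) needs $n\ge3$.

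## 6. Discussion

A single probe has to be designed, since a generic one has simple spectrum and fails to identify all materials. The design has three parts. Sidon spacing makes maps between different levels negligible for the trace form. Nesting keeps the arms from mixing. Weak coupling then forces what remains to respect the expander.

Three quantitative points remain open. Our constants are absolute but very large, and the expander construction starts only at dimensions in the millions. The function $g$ in Theorem 4 comes from an iteration, and we do not know whether it can be $c\kappa^{-1/2}$. Finally, the proof of Theorem 6 gives $\kappa^2$ for the pair in Theorem 3(c) and $\kappa^3$ for one probe. Theorem 5 shows that the loss is unavoidable under probe error, but we have not shown this under readout noise.

## 7. Conclusion

Positivity of the material can replace the second probe. The replacement costs nothing in the dependence on dimension, and it costs a factor of order $\sqrt\kappa$ in the gap. No commuting family of bounded size avoids that cost.

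## References

- Eckert, S. Tame hereditary path algebras and amenability. arXiv:1808.02092, 2018.
- Elek, G. Infinite dimensional representations of finite dimensional algebras and amenability. *Math. Ann.*, 2017. arXiv:1512.03959.
- Gelfand, I. M. and Ponomarev, V. A. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5, 1972.
- Gross, D. and Eisert, J. Quantum Margulis expanders. *Quantum Inf. Comput.* 8, 2008. arXiv:0710.0651.
- Herrero, D. A. and Szarek, S. J. How well can an $n\times n$ matrix be approximated by reducible ones? *Duke Math. J.* 53, 1986.
- Mulcahy, G. and Sinclair, T. Malnormal matrices. *Proc. Amer. Math. Soc.* 150, 2022. arXiv:2009.11139.
- Nagornyi, S. V. Complex representations of the general linear group of degree three modulo a power of a prime. *Zap. Nauchn. Sem. LOMI* 75, 1978.
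- Reineke, M. Expander representations of quivers. arXiv:2411.15609, 2024.
- Shen, J. and Shi, R. Reducible operators in non-$\Gamma$ type $\mathrm{II}_1$ factors. arXiv:1907.00573, 2019.
- Tran, T. Quantum expanders and dimension-free commutator bounds. arXiv:2609.20161, 2026.
- von Neumann, J. Approximative properties of matrices of high finite order. *Portugaliae Math.* 3, 1942.
- Zhang, L. and Xu, C. Discovering physical representation languages. arXiv:2609.23381, 2026.

## A. Proof details

For matrices, $X=Y+O(r)$ means that $\|X-Y\|_F$ is at most a constant times $r$.

### A.1 Identification proof

The pairs $(S,N)$ and $(S',N')$ have equal responses exactly when $P=S'^{-1}S$ satisfies $N'=PN$ and $PB=BP$. The matrix $P$ is diagonalizable, with positive eigenvalues and determinant one. If $S\ne S'$, it is not scalar, so it has a nontrivial spectral idempotent. That idempotent commutes with $B$.

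Conversely, let $Q\ne0,I$ be an idempotent commuting with $B$. Put
$$S'=Q^{\mathsf T}Q+(I-Q)^{\mathsf T}(I-Q),\qquad S=S'+Q^{\mathsf T}Q=S'(I+Q).$$
Both are positive definite. After each is scaled to determinant one, their ratio is a nonscalar matrix commuting with $B$. This proves Theorem 1. ∎

### A.2 Sidon spacing and nonzero degrees

**Lemma A1.** *Let $M_t$, $t\in\mathbb Z$, be Euclidean spaces that vanish outside $1\le t\le L$. Let $A$ act on $\bigoplus M_t$ through maps $A_t:M_t\to M_{t+1}$. Suppose that $M_{t+1}=M_t$ and $A_t=I$ for all $t$ outside a Sidon set $\Sigma\subset\{0,\dots,L\}$. For a matrix $H$, let $H_k$ be the part that maps each $M_t$ to $M_{t+k}$. Then*
$$|\operatorname{tr}H^2-\operatorname{tr}H_0^2|\le4L\,\|H\|_F\,\|[H,A]\|_F.$$

*Proof.* Fix $k\ge1$ and write $X=H_k$, with blocks $X_t:M_t\to M_{t+k}$. The blocks of $[X,A]$ are
$$\Delta_t=X_{t+1}A_t-A_{t+k}X_t.$$
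By the Sidon property, at most one $t$ has both $t\in\Sigma$ and $t+k\in\Sigma$. Call it $t_*$, and put $t_*=0$ if there is none.

For $t\ne t_*$, define $G_t:M_{t+1}\to M_{t+k}$ as follows.

- If $t\notin\Sigma$, put $G_t=X_t$. Then $G_tA_t=X_t$ and $A_{t+k}G_t=X_{t+1}-\Delta_t$.
- Otherwise $t+k\notin\Sigma$, and we put $G_t=X_{t+1}$. Then $G_tA_t=X_t+\Delta_t$ and $A_{t+k}G_t=X_{t+1}$.

Put $G_{t_*}=0$, and let $Y$ act on $M_{t+1}$ as $(t-t_*)G_t$. On $M_t$,
$$[Y,A]=(t-t_*)\,G_tA_t-(t-1-t_*)\,A_{t-1+k}G_{t-1}.$$
For $1\le t\le L$, the two coefficients have modulus at most $L$ and differ by one. Any term involving $G_{t_*}$ has coefficient zero. So the right side equals $X_t$, up to an error of norm at most $L(\|\Delta_t\|_F+\|\Delta_{t-1}\|_F)$. Each $X_t$ occurs in at most two of the $G_t$. Therefore
$$\|Y\|_F\le2L\|H_k\|_F,\qquad\|[Y,A]-H_k\|_F\le2L\|[H_k,A]\|_F.$$

Since $\operatorname{tr}([Y,A]H_{-k})=\operatorname{tr}(Y[A,H_{-k}])$, we obtain
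$$|\operatorname{tr}(H_kH_{-k})|\le2L\big(\|H_k\|_F\|[H_{-k},A]\|_F+\|[H_k,A]\|_F\|H_{-k}\|_F\big).$$
Now $\operatorname{tr}H^2-\operatorname{tr}H_0^2=2\sum_{k\ge1}\operatorname{tr}(H_kH_{-k})$. The $H_k$ are mutually orthogonal, and so are the $[H_k,A]$. Cauchy–Schwarz finishes the proof. ∎

### A.3 Rigidity of the subspace system

**Lemma A2.** *Let $p$ act on $E_0$ and let $s_j$ act on $E_j$, with $\|s_j\pi_j-\pi_jp\|_F\le r$ for $1\le j\le10$. Then there is $\lambda\in\mathbb R$ with $p=\lambda I+O(r)$ and $s_j=\lambda I+O(r)$ for all $j$. The constants are absolute.*

*Proof.* Write $p$ as a $2\times2$ block matrix $(p_{ik})$. The equations for $\pi_2$ and $\pi_3$ give $p_{12},p_{21}=O(r)$. The equation for $\pi_4$ then gives $p_{11}=p_{22}+O(r)$. The remaining equations give $[p_{11},O_i]=O(r)$ for $1\le i\le6$.

The matrix $z=\frac12(p_{11}+O_5p_{11}O_5^{\mathsf T})$ is complex linear and equals $p_{11}+O(r)$. Hence $[z,O_i]=O(r)$ for all $i$. By (4), its complex trace-free part $z^\circ$ satisfies
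$$\Big(1-\frac{5\sqrt2}8\Big)\|z^\circ\|_F\le\max_{i\le4}\|[z,U_i]\|_F.$$
Thus $z=\lambda I+\lambda'O_5+O(r)$ for real $\lambda,\lambda'$. Since $[O_5,O_6]=2O_5O_6$, near-commutation with $O_6$ gives $\lambda'O_5=O(r)$.

It follows that $p=\lambda I+O(r)$. Finally, $s_j=\pi_jp\pi_j^{\mathsf T}+O(r)=\lambda I+O(r)$. ∎

### A.4 Degree zero and the trace inequality

**Proposition A3.** *Let $0<\theta\le1$. Let $A$ be either the operator $A(\theta)$ of Section 4 or a nilpotent Jordan block of size $L$. Every trace-free $H$ satisfies*
$$|\operatorname{tr}H^2|^{1/2}\le\Gamma_L\,\mathcal E,\qquad\mathcal E:=\theta^{-1}\|[H,A]\|_F+\theta\|H\|_F,$$
*where $\Gamma_L$ depends only on $L$ and is nondecreasing.*

*Proof.* In this proof, constants may depend on $L$. Lemma A1 applies in both cases, with $\Sigma=\{0,L\}$ for the Jordan block. Since $\|H\|_F\|[H,A]\|_F\le\mathcal E^2$, it remains to bound $\operatorname{tr}H_0^2$.

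Write $H_0=\bigoplus_th_t$, which is trace-free. We have
$$\Delta_t:=h_{t+1}A_t-A_th_t=O(\theta\mathcal E),\qquad h_t=O(\mathcal E/\theta).$$
For the Jordan block, the $h_t$ are scalars with sum zero and consecutive differences $O(\mathcal E)$. This settles that case.

For $A(\theta)$, let $h_t^{ji}:E_i\to E_j$ be the blocks of $h_t$. Set such a block to zero unless both arms are present at level $t$. If $t\ne w$, $t\in\mathcal I_i$, and $t+1\in\mathcal I_j$, then the $(j,i)$ block of $\Delta_t$ is $h_{t+1}^{ji}-h_t^{ji}$. Telescoping gives three facts.

1. When both arms are present at level $t$, we have $h_t^{ji}=h_w^{ji}+O(\theta\mathcal E)$ if $t\le w$, and $h_t^{ji}=h_{w+1}^{ji}+O(\theta\mathcal E)$ if $t>w$.
2. If $0\le i<j$, then $h_w^{ji}=O(\theta\mathcal E)$. Indeed, at $t=\sigma_j$ arm $i$ is present and arm $j$ is about to start, so $h_t^{ji}=0$.
3. If $i>j\ge1$, then $h_{w+1}^{ji}=O(\theta\mathcal E)$. Indeed, at $t=\sigma_{22-i}$ arm $i$ ends and arm $j$ continues, so $h_{t+1}^{ji}=0$.

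At the junction, write
$$h_w=\begin{pmatrix}p&f\\r&s\end{pmatrix}\ \text{ on }E_0\oplus E,\qquad h_{w+1}=s'\ \text{ on }E.$$
Then
$$\Delta_w=\big(\,\theta(s'\pi-\pi p)-r\qquad s'-s-\theta\pi f\,\big).$$
Fact 2 gives $r=O(\theta\mathcal E)$, and the norm bound gives $\theta f=O(\mathcal E)$. Consequently
$$s'\pi-\pi p=O(\mathcal E),\qquad s'-s=O(\mathcal E).$$

By fact 2, the blocks of $s$ below the diagonal are $O(\mathcal E)$. By fact 3, the blocks of $s'$ above the diagonal are $O(\mathcal E)$. So both matrices are block diagonal up to $O(\mathcal E)$, and $s'^{jj}\pi_j-\pi_jp=O(\mathcal E)$ for every $j$. Lemma A2 gives one $\lambda$ such that $p$, $s$, and $s'$ all equal $\lambda I+O(\mathcal E)$.

Let $\Theta$ multiply arm $0$ by $\theta$ and fix the other arms. Conjugation by $\Theta$ replaces $f$ by $\theta f$ and $r$ by $r/\theta$, and both are $O(\mathcal E)$. Fact 1 carries these estimates to every level. Its errors are $O(\theta\mathcal E)$, so they remain $O(\mathcal E)$ after division by $\theta$. Thus
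$$\Theta H_0\Theta^{-1}=\lambda I+O(\mathcal E).$$
The left side is trace-free, hence orthogonal to $I$, so it is itself $O(\mathcal E)$. Therefore
$$|\operatorname{tr}H_0^2|\le\|\Theta H_0\Theta^{-1}\|_F^2=O(\mathcal E^2).\qquad∎$$

With the parameters chosen at the end of Section 4, $L$ is bounded by an absolute constant. This proves Theorem 2.

### A.5 Matching gap bounds

Let $C\ge1$ be the constant in (3).

*Theorem 3(a).* Take $\theta=1/(2C\sqrt\kappa)$. By (1), the last term of (3) is at most $|H|/2$ on $\mathcal T_\kappa$. Hence $\|[H,B]\|_F\ge|H|/(4C^2\sqrt\kappa)$, and (2) applies.

*Theorem 3(b).* We first find a nonzero singular matrix $R$ that commutes with all the probes and satisfies $R^2=\mu R$ for some real $\mu$. Let $\mathcal A$ be the commutative unital algebra generated by the probes.

Suppose $\mathcal A$ contains a nonzero singular matrix $F$. If $F$ is nilpotent, take its last nonzero power. Otherwise take the projection onto $\operatorname{ran}F^n$ along $\ker F^n$, which is a polynomial in $F$.

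If there is no such $F$, then $\mathcal A$ is a field, of real dimension at most two. Since $n\ge3$, the space $\mathbb R^n$ has dimension at least two over $\mathcal A$. Take a nontrivial $\mathcal A$-linear idempotent.

Let $k$ be the rank of $R$. In an orthonormal basis adapted to its range, write $R$ and define $H'$ and $S$ by
$$R=\begin{pmatrix}\mu I&Y\\0&0\end{pmatrix},\qquad H'=\begin{pmatrix}\mu I&Y\\\kappa^{-1}Y^{\mathsf T}&0\end{pmatrix},\qquad S\propto\begin{pmatrix}I&0\\0&\kappa I\end{pmatrix}.$$
The product $SH'$ is symmetric, so the trace-free part $H$ of $H'$ lies in $\mathcal T_\kappa$. Moreover,
$$|H|^2=\frac2\kappa\|Y\|_F^2+\mu^2\frac{k(n-k)}n>0.$$
Since $R$ commutes with each probe,
$$\|[H,B_i]\|_F\le\frac2\kappa\|Y\|_F\le\sqrt{\frac2\kappa}\,|H|\qquad\text{for every }i.\tag{6}$$
The upper bound in (2) completes the proof.

*Theorem 3(c).* Take $\theta=1/(2C)$. If $H$ is trace-free and either symmetric or antisymmetric, then $|\operatorname{tr}H^2|=\|H\|_F^2$. So (3) gives $\|H\|_F\le4C^2\|[H,B]\|_F$.

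A general trace-free $H$ has symmetric part $H_s$ and antisymmetric part $H_a$. The parallelogram law gives
$$\|[H,B]\|_F^2+\|[H,B^{\mathsf T}]\|_F^2=2\|[H_s,B]\|_F^2+2\|[H_a,B]\|_F^2\ge\frac{\|H\|_F^2}{8C^4}.$$
Now use (1) and (2). ∎

*Corollary 7.* Let $H=H'+\sqrt{-1}\,H''$ be trace-free with real spectrum, where $H'$ and $H''$ are real. Then $\operatorname{tr}H^2=\operatorname{tr}H'^2-\operatorname{tr}H''^2$, so (3) holds for $H$ with constant $\sqrt2\,C$. Take $\theta=1/(6\sqrt2\,CK)$ and write $|H|=(\operatorname{tr}H^2)^{1/2}$. We get
$$\|H\|_F\le3K|H|\quad\Longrightarrow\quad\|[H,B]\|_F\ge cK^{-1}|H|.$$
This proves (a).

For (b), replace $Q$ by $I-Q$ if necessary, so that its rank $k$ is at most $n/2$ and $\|Q\|\le2K$. The matrix $H=Q-(k/n)I$ satisfies $|H|^2\ge k/2$ and $\|H\|_F\le2K\sqrt k\le3K|H|$. The commutator $[Q,B]$ has rank at most $2k$, so
$$\|[Q,B]\|\ge\frac{\|[Q,B]\|_F}{\sqrt{2k}}\ge\frac c{2K}.$$
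Rename the constant. Finally, if $B'$ commutes with the original $Q$, then $\|[Q,B]\|\le2K\|B-B'\|$. ∎

### A.6 One probe for all condition numbers

**Lemma A4.** *Given $\ell\in\mathbb N$, $\tau\in(0,1]$, and $\kappa\ge1$, there are $\ell'\in\mathbb N$ and $\gamma>0$ with the following property. For every $n\ge2$, each contraction $B$ with $B^\ell=0$ is within operator-norm distance $\tau$ of a matrix $B'$ such that $B'^{\ell'}=0$ and $\|[H,B']\|_F\ge\gamma|H|$ on $\mathcal T_\kappa$.*

*Proof. Step 1: a controlled Jordan basis.* Put $W_j=\ker B^j\ominus\ker B^{j-1}$ for $1\le j\le\ell$. Then $B$ maps $W_j$ into $\bigoplus_{i<j}W_i$, and its block from $W_j$ to $W_{j-1}$ is injective for $j\ge2$.

In each of these blocks, raise all singular values below $\tau/3$ to $\tau/3$. Call the new blocks $\beta_j$ and the new matrix $\widetilde B$. Then $\|\widetilde B-B\|\le\tau/3$.

Choose an orthonormal basis of each $F_j=W_j\ominus\beta_{j+1}W_{j+1}$, where $W_{\ell+1}=0$. Let $T$ have as columns the vectors $\widetilde B^ix$, for basis vectors $x\in F_j$ and $0\le i<j$. Group the columns by $k=j-i$. Then $T$ is block triangular with respect to the $W_k$.

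Its diagonal block $T_k$ consists of the basis of $F_k$ followed by $\beta_{k+1}T_{k+1}$. These two parts have orthogonal ranges. By downward induction, $T_k$ is invertible with singular values in $[(\tau/3)^\ell,1]$. The other blocks have norm bounded in terms of $\ell$. Hence $\operatorname{cond}(T)\le D$ for some $D\ge1$ depending only on $\ell$ and $\tau$. The matrix $J=T^{-1}\widetilde BT$ is a direct sum of nilpotent Jordan blocks of size at most $\ell$.

*Step 2: joining blocks.* Join two blocks by sending the last vector of one to $\omega$ times the first vector of the other, where $\omega=\tau/(3D)$. Joining blocks into disjoint chains changes $J$ by at most $\omega$ in operator norm. A chain of length at most $L$ becomes a Jordan block after a diagonal similarity with entries in $[\omega^L,1]$.

Put $u=\ell!$ and $b=\max\{2^{21},\ell\}\,u$. If $n<au+b$, join all the blocks into one chain, and let $A$ be the Jordan block of size $L=n$.

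Otherwise choose $m$ and $L$ as in Section 4. Join the blocks of size $j$ in groups of $u/j$, forming chains of length $u$. The blocks left over have total size less than $\ell u\le b$. Since $n-b\ge aum$, at least $am$ chains of length $u$ are formed.

The operator $A(0)$ is a direct sum of Jordan blocks, and those outside arm $1$ have lengths divisible by $u$. Assemble them from $am$ of the chains. Join everything else into the single chain of arm $1$.

In both cases, (5) or the bound on $n$ shows that $L\le\ell'$ for some $\ell'$ depending only on $\ell$. We have obtained a matrix $T'$ with $\operatorname{cond}(T')\le D':=D\omega^{-\ell'}$. It conjugates the Jordan block, or $A(0)$, to within $2\tau/3$ of $B$.

*Step 3: adding the coupling.* Put $B'=T'AT'^{-1}$, where $A$ is the Jordan block in the first case and $A(\theta)$ in the second. Then $B'^{\ell'}=0$ and
$$\|B'-B\|\le2\tau/3+4\theta D'.$$
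For $H\in\mathcal T_\kappa$, apply Proposition A3 to $T'^{-1}HT'$. By (1),
$$|H|\le\Gamma_{\ell'}D'\big(\theta^{-1}\|[H,B']\|_F+\theta\sqrt\kappa\,|H|\big).$$
Choose $\theta$ so that $4\theta D'\le\tau/3$ and $\Gamma_{\ell'}D'\theta\sqrt\kappa\le1/2$. Then $\gamma=\theta/(2\Gamma_{\ell'}D')$ works, and it does not depend on $n$. ∎

*Proof of Theorem 4.* Start from $B^{(0)}=0$. Obtain $B^{(k)}$ and $\gamma_k$ from $B^{(k-1)}$ by Lemma A4, with $\kappa=k$ and
$$\tau_k=2^{-k}\min\Big\{1,\ \min_{1\le j<k}\frac{\gamma_j}{4\sqrt j}\Big\}.$$
The nilpotency bounds and the numbers $\tau_k,\gamma_k$ do not depend on $n$. Each $B^{(k)}$ is a contraction, because $\sum\tau_k\le1$.

The sequence converges to a contraction $B^{[n]}$ with $\|B^{[n]}-B^{(j)}\|\le\gamma_j/(4\sqrt j)$. For $H\in\mathcal T_j$, (1) gives
$$\|[H,B^{[n]}]\|_F\ge\gamma_j|H|-2\cdot\frac{\gamma_j}{4\sqrt j}\cdot\sqrt j\,|H|=\frac{\gamma_j}2|H|.$$
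By (2), we may take $g(\kappa)=\gamma_{\lceil\kappa\rceil}/3$. ∎

### A.7 Probe error and readout noise

For $S,S'\in\mathcal S_\kappa$, let $P=S'^{-1}S$ have eigenvalues $\mu_i$ with mean $\bar\mu$. Since $\det P=1$, we have $\bar\mu\ge1$. The matrix $Z=P/\bar\mu-I$ lies in $\mathcal T_\kappa$, and
$$|Z|\le\tfrac12\quad\Longrightarrow\quad d_{\rm AI}(S,S')\le2|Z|.\tag{7}$$
To see this, note that $\sum\log\mu_i=0$, so
$$d_{\rm AI}(S,S')^2=\sum\log^2\mu_i\le\sum\log^2(\mu_i/\bar\mu).$$
The numbers $\mu_i/\bar\mu$ are at least $1/2$, and the logarithm is $2$-Lipschitz there.

*Theorem 5, upper bounds.* Let $d\le2$, and write $\zeta$ for the gap. The estimator returns any $S'\in\mathcal S_\kappa$ that explains the data with some calibration and some admissible errors $\Xi_i'$. Equality of the responses gives $P(B_i+\Xi_i)=(B_i+\Xi_i')P$. Hence
$$[Z,B_i]=\Xi_i'(I+Z)-(I+Z)\Xi_i.$$
By (1) and (2),
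$$\zeta|Z|\le3\eta\big(1+\sqrt\kappa\,|Z|\big).$$
If $\eta\le\zeta/(12\sqrt\kappa)$, then $|Z|\le4\eta/\zeta\le1/3$. So (7) gives $d_{\rm AI}(S,S')\le8\eta/\zeta$. Apply Theorem 3(a) and 3(c).

*Theorem 5, lower bound.* Put $\kappa'=\kappa/2$ and assume $\eta\le1/\kappa$. By (6), there are $S\in\mathcal S_{\kappa'}$ and a trace-free $H$ with $SH$ symmetric, $|H|=1$, and $\|[H,B_i]\|_F\le\sqrt{2/\kappa'}$ for every $i$.

Let $t=\sqrt{\kappa'}\,\eta/4$. Then $t\le1/8$ and $t\|H\|\le1/8$. The material $S'=Se^{tH}$ has condition number at most $\kappa'e^{2t}\le\kappa$, and $d_{\rm AI}(S,S')=t$. Define
$$\Xi_i=e^{tH}B_ie^{-tH}-B_i=\int_0^te^{sH}[H,B_i]e^{-sH}\,ds.$$
Then $\|\Xi_i\|_F\le te^{1/4}\sqrt{2/\kappa'}\le\eta$.

The material $S$, with calibration $N$ and errors $\Xi_i$, gives the same data as $S'$ with calibration $e^{-tH}N$ and no errors. Every estimator is therefore wrong by at least $t/2\ge\sqrt\kappa\,\eta/12$ on one of them. ∎

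*Theorem 6.* We use the normalized response identities of Zhang and Xu. For two parameter pairs, put $V=P-N'N^{-1}$. Direct substitution gives
$$C_0-C_0'=S'VN,\qquad C_1-C_1'=S'\big([P,B]+BV\big)N.$$
We have $\lambda_{\min}(S')\ge1/\kappa$, $s_{\min}(N)\ge\alpha_0$, and $[P,B]=[\bar\mu Z,B]$. By the definition of the gap and (7), the stacked responses differ in Frobenius norm by at least
$$\frac{\alpha_0\zeta_\kappa(B)}\kappa\,|Z|\ \ge\ \frac{\alpha_0\zeta_\kappa(B)}{2\kappa}\min\{d_{\rm AI}(S,S'),1\}.\tag{8}$$

Read each of the two responses $\nu$ times and average. By Gaussian concentration, with probability at least $1-\delta$ the averaged noise has norm at most
$$\frac\sigma{\sqrt\nu}\Big(\sqrt2\,n+\sqrt{2\log(1/\delta)}\Big)\le\frac{2\sigma}{\sqrt\nu}\Big(n^2+\log\frac1\delta\Big)^{1/2}.$$
A constrained least-squares fit exists, since $\mathcal S_\kappa$ is compact and the loss is coercive in $N$. The true parameters are feasible, so the fitted responses lie within twice this distance of the true ones. By (8), the fit has $d_{\rm AI}(\widehat S,S)\le\epsilon$ as soon as
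$$\nu>\frac{64\,\sigma^2\kappa^2}{\alpha_0^2\,\zeta_\kappa(B)^2\,\epsilon^2}\Big(n^2+\log\frac1\delta\Big).$$
Taking the least such integer $\nu$ and counting $2\nu$ readouts proves the theorem. ∎
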